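# A short proof of the error bounds for the natural adaptive elastic-net

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural adaptive elastic-net (NAEN) estimates the error variance of a high-dimensional linear model by the optimal value of a penalized least squares problem. Wang, Kong, Zhuang and Wang bounded its error by first proving that the minimizer discards all irrelevant variables and lies near the true parameter. We show that the minimizer need not be studied. One completed square bounds the optimal value from below by the mean squared residual of the true model, and the variance theorem follows with the original constants. The argument uses no eigenvalue condition, incoherence condition or optimality equations. We also give a short, separate proof of the companion theorem on the regression parameter. The mean squared error bounds must exclude the event on which the initial estimator fails, as an example shows.

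*2020 Mathematics Subject Classification.* Primary: 62J07; Secondary: 62J05.

*Key words and phrases.* Error variance, adaptive elastic-net, weak duality, oracle residual.

## 1. Introduction

We work with the Gaussian linear model

$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).\tag{1}$$

The design $X\in\mathbb R^{n\times p}$ is fixed, or conditioned on, and its columns satisfy $\|X_j\|_2^2=n$. The vector $\beta^*$ has $s$ non-zero entries, with $1\le s<p$. An observer who knew $\beta^*$ would estimate $\sigma^2$ by $\|\varepsilon\|_2^2/n$. The question is how closely a computable estimator can track this quantity.

### 1.1. Literature review

Yu and Bien [6] penalized the Gaussian likelihood in its natural parameters and showed that the resulting variance estimator is the optimal value of the lasso. They bounded this value from above by a primal point and from below by a dual point. Their bound, $2\lambda\|\beta^*\|_1$, needs no design conditions but grows with the signal.

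Adaptive weights were introduced into this construction in [4]. Wang, Kong, Zhuang and Wang [5] then defined the NAEN, using the adaptive elastic-net penalty of Zou and Zhang [7]. Their main result, Theorem 3.8 of [5], bounds the error of the variance estimator. It is deduced from their Theorem 3.7 on selection and estimation of $\beta^*$, whose assumptions follow the pattern of Fan, Fan and Barut [2]. We know of no other proof.

### 1.2. Challenge and motivation

The adaptive weights may vanish on the true support, and then $\varepsilon$ is not a feasible dual point. In [5] the objective is instead linearized at $\beta^*$. This leaves a remainder involving $\|\widehat\beta-\beta^*\|_1$. To control it, one localizes a restricted minimizer, verifies the optimality conditions off the support, and converts an $\ell_2$ bound into an $\ell_1$ bound. This is most of the proof, and it is where the design conditions enter.

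We remove these steps by projecting $\varepsilon$ off the span of the relevant columns. The projected noise is orthogonal to those columns, so their weights no longer affect its dual feasibility.

The use of a dual point is the idea of [6]. The projected noise is familiar from the work of Wainwright [3] on support recovery, and it is central to the prediction bounds of Dalalyan, Hebiri and Lederer [1]. Our contribution is to combine the two for the weighted optimal value, together with a moment estimate that covers every realization of the noise.

Section 2 recalls the estimator, and Section 3 contains the proofs. The assumptions and the two theorems carry the same numbers as in [5]. The proof of the main result, Theorem 3.8, uses only Propositions 3.1 and 3.2 and the weight estimate (7). Section 4 explains why the expectations in that theorem cannot be unconditional.

### 1.3. Notations

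Let $A$ be the support of $\beta^*$. A subscript $A$ selects the corresponding entries or columns, and $\circ$ is the entrywise product. Put $\|B\|_{2,\infty}=\max_{\|v\|_2\le1}\|Bv\|_\infty$. We write $\sigma,\lambda_1,\lambda_2,q$ for the quantities called $\sigma^*,\lambda_{n,1},\lambda_{n,2},p'_{\lambda_{n,1}}$ in [5].

Limits are taken in the high-dimensional regime $n,p\to\infty$. The numbers $M>1$ and $C_1,C_3,C_4>0$ are constants, and

$$\tau=\sigma\sqrt{2M\log p/n},\qquad r=C_1\sqrt{s\log p/n}.$$

For $Z\sim N(0,1)$ we use the standard facts $\Pr(|Z|>t)\le e^{-t^2/2}$ for $t\ge 0$, and $\mathrm EZ^{12}=10395<22^3$.

## 2. Natural adaptive elastic-net

Let $\widetilde\beta$ be an initial estimator. Let $q\ge0$ be the derivative of a folded-concave penalty, with $q(0)=q(0+)$. The weights and their ideal counterparts are

$$w_j=q(|\widetilde\beta_j|),\qquad w_j^*=q(|\beta_j^*|).$$

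Given $\lambda_1>0$ and $\lambda_2\ge0$, let $(\widehat\theta,\widehat\phi)$ minimize

$$-\frac12\log\phi+\frac{\phi}{2n}\Big\|y-\frac{X\theta}{\phi}\Big\|_2^2+\lambda_1\|w\circ\theta\|_1+\frac{\lambda_2\|\theta\|_2^2}{\phi}\tag{2}$$

over $\theta\in\mathbb R^p$ and $\phi>0$. The NAEN estimators are $\widehat\beta=\widehat\theta/\widehat\phi$ and $\widehat\sigma^2=1/\widehat\phi$. The error to be bounded is

$$D=\widehat\sigma^2-\|\varepsilon\|_2^2/n.$$

## 3. Theoretical properties

The naive adaptive elastic-net objective is

$$Q(\beta)=\frac1n\|y-X\beta\|_2^2+2\lambda_1\|w\circ\beta\|_1+2\lambda_2\|\beta\|_2^2.\tag{3}$$

Its link with (2), known from [5, 6], is a change of variables.

**Proposition 3.1.** *The vector $\widehat\beta$ minimizes $Q$, and $\widehat\sigma^2=\min Q$.*

*Proof.* With $\theta=\phi\beta$, expression (2) equals $\frac12\{\phi Q(\beta)-\log\phi\}$. Minimize first in $\beta$ and then in $\phi$. □

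If (2) has no minimizer, we set $\widehat\sigma^2=\inf Q$. The next proposition is the heart of the paper. Write

$$U=2\lambda_1\|w\circ\beta^*\|_1+2\lambda_2\|\beta^*\|_2^2 .$$

**Proposition 3.2.** *There is a function $V=V(\varepsilon)\ge0$, not depending on $w$, with $\mathrm EV^2\le(5s\sigma^2/n)^2$, such that*

$$-V\le D\le U\tag{4}$$

*for every $\varepsilon$ and every $w\ge0$ satisfying $\lambda_1\min_{j\notin A}w_j\ge\sigma\sqrt{8\log p/n}$.*

*Proof.* The upper bound is $\widehat\sigma^2\le Q(\beta^*)$.

For the lower bound, let $P$ and $H$ be the orthogonal projections onto the column spaces of $X_A$ and $X$. Put $u=(I-P)\varepsilon$ and

$$\mathcal E=\Big\{\|X^Tu\|_\infty/n\le\sigma\sqrt{8\log p/n}\Big\}.$$

Since $X_A^Tu=0$ and $u^Ty=\|u\|_2^2$, expanding $\|y-X\beta-u\|_2^2\ge0$ gives

$$\|y-X\beta\|_2^2\ \ge\ \|u\|_2^2-2\sum_{j\notin A}\beta_jX_j^Tu\qquad\text{for all }\beta.\tag{5}$$

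On $\mathcal E$, the $\ell_1$ penalty in $nQ(\beta)$ dominates the last term, so $n\widehat\sigma^2\ge\|u\|_2^2=\|\varepsilon\|_2^2-\|P\varepsilon\|_2^2$. Off $\mathcal E$, dropping both penalties gives $n\widehat\sigma^2\ge\|\varepsilon\|_2^2-\|H\varepsilon\|_2^2$. Thus (4) holds with

$$nV=\|P\varepsilon\|_2^2\,\mathbf 1_{\mathcal E}+\|H\varepsilon\|_2^2\,\mathbf 1_{\mathcal E^c}.$$

Each $X_j^Tu/n$ is a centered Gaussian of variance at most $\sigma^2/n$, so $\Pr(\mathcal E^c)\le p\cdot p^{-4}=p^{-3}$. The variables $\|P\varepsilon\|_2^2/\sigma^2$ and $\|H\varepsilon\|_2^2/\sigma^2$ are chi-squared, with at most $s$ and $p$ degrees of freedom. Hence $\mathrm E\|P\varepsilon\|_2^4\le s(s+2)\sigma^4$, and the triangle inequality in $L^6$ gives $\mathrm E\|H\varepsilon\|_2^{12}\le p^6\sigma^{12}\,\mathrm EZ^{12}$. By Hölder's inequality,

$$\begin{aligned}n^2\,\mathrm EV^2&\le \mathrm E\|P\varepsilon\|_2^4+\big(\mathrm E\|H\varepsilon\|_2^{12}\big)^{1/3}\Pr(\mathcal E^c)^{2/3}\\&\le\{s(s+2)+22\}\sigma^4\le25s^2\sigma^4.\qquad\square\end{aligned}$$

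We now list the hypotheses of [5]. The tuning conditions are

$$\min_{j\notin A}w_j^*>C_4^{-1},\qquad \lambda_1\ge4C_4\tau.\tag{6}$$

**Assumption 3.3.** *The event $G=\{\|\widetilde\beta-\beta^*\|_2\le r\}$ satisfies $\Pr(G)\to1$.*

**Assumption 3.4.** *The function $q$ is non-increasing and $C_2$-Lipschitz on $[0,\infty)$, and $q(r)>q(0)/2$ for all large $n$.*

We allow $C_2$ to depend on $n$, as it does for the SCAD penalty. Define

$$a_n=\sqrt s\,\tau+\lambda_1\big(C_2r+\|w_A^*\|_2\big)+2\lambda_2\|\beta^*\|_2 .$$

**Assumption 3.5.** *The eigenvalues of $X_A^TX_A/n$ lie in $[c_{\min},c_{\max}]$, for constants with $2\lambda_2<c_{\min}<c_{\max}<\infty$.*

**Assumption 3.6.** *With probability tending to one,*

$$\Big\|\frac1nX_{A^c}^TX_A\Big\|_{2,\infty}<\frac{\lambda_1\min_{j\notin A}w_j}{4C_3a_n}.$$

Take $n$ large. On $G$, every $j\notin A$ has $|\widetilde\beta_j|\le r$ and $w_j^*=q(0)$. Assumption 3.4 and (6) therefore give

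$$\lambda_1w_j\ge\lambda_1q(r)>\lambda_1w_j^*/2>2\tau\qquad(j\notin A).\tag{7}$$

The first theorem concerns $\widehat\beta$. It is not used for the variance, and we include it so that both theorems of [5] are covered. The proof is the standard primal-dual witness construction [3, 7], with the error read directly from the stationarity equation.

**Theorem 3.7.** *Let Assumptions 3.3–3.6 and (6) hold, with $C_3\ge1/c_{\min}$. With probability tending to one, $Q$ has a unique minimizer, and it satisfies $\widehat\beta_{A^c}=0$ and $\|\widehat\beta-\beta^*\|_2\le C_3a_n$.*

*Proof.* We have $\|X^T\varepsilon\|_\infty/n\le\tau$ with probability at least $1-p^{1-M}$. Work on the intersection of this event, $G$, and the event in Assumption 3.6.

Among vectors supported on $A$, the function $Q$ is strongly convex and has a unique minimizer $\beta^\circ$. For a subgradient $g$ of $\|\cdot\|_1$ at $\beta^\circ_A$,

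$$\Big(\frac1nX_A^TX_A+2\lambda_2I\Big)(\beta_A^\circ-\beta_A^*)=\frac1nX_A^T\varepsilon-\lambda_1w_A\circ g-2\lambda_2\beta_A^*.\tag{8}$$

Since $\|w_A\|_2\le\|w_A^*\|_2+C_2r$, the right side has norm at most $a_n$. Hence $\|\beta^\circ-\beta^*\|_2\le a_n/c_{\min}\le C_3a_n$.

For $j\notin A$, put $z_j=X_j^T(y-X\beta^\circ)/n$. Assumption 3.6 and (7) give $|z_j|\le\tau+\lambda_1w_j/4<\lambda_1w_j$. By convexity, with the coordinates in $A$ cancelling by (8),

$$Q(\beta)-Q(\beta^\circ)\ge2\sum_{j\notin A}(\lambda_1w_j-|z_j|)\,|\beta_j|\qquad\text{for all }\beta.$$

So $\beta^\circ$ is a global minimizer. Every minimizer vanishes off $A$, and therefore equals $\beta^\circ$. □

The argument in [5] takes $C_3>2/(c_{\min}-2\lambda_2)$, so its range of constants is included.

We turn to the main theorem. Put

$$b_n=\max\Big\{U,\ \big|2C_3\sqrt s\,\lambda_1a_n-2\lambda_2\|\beta^*\|_2^2\big|\Big\},\qquad K_n=M+\frac{p^{1-M}}{\log p}.$$

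The bound $b_n$ depends on the random weights. In [5] it is treated as a constant inside expectations, and the resulting inequalities are asserted with probability tending to one. Accordingly, let $\mathrm E_w$ denote integration over $\varepsilon\sim N(0,\sigma^2I_n)$ with $w$ held fixed. When $\widetilde\beta$ is independent of $\varepsilon$, this is conditional expectation given $w$.

Parts (i)–(iii) below are the assertions of [5]. Part (iv) adds bounds under the joint law of $(\widetilde\beta,\varepsilon)$. No independence is assumed in any part.

**Theorem 3.8.** *Let Assumptions 3.3, 3.4 and (6) hold, and let $C_3>0$ be any constant. With probability tending to one,*

*(i) $|D|\le b_n$;*

*(ii) $\mathrm E_wD^2\le K_nb_n^2$;*

*(iii) $\mathrm E_w(\widehat\sigma^2/\sigma^2-1)^2\le\big(\sqrt{K_n}\,b_n/\sigma^2+\sqrt{2/n}\big)^2$.*

*Moreover, for all large $n$,*

*(iv) the bounds (ii) and (iii) hold with $\mathrm E(\,\cdot\,\mathbf 1_G)$ in place of $\mathrm E_w$ and $\{\mathrm E(b_n^2\mathbf 1_G)\}^{1/2}$ in place of $b_n$.*

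*Proof.* A maximum of two numbers is at least their average, and $U\ge2\lambda_2\|\beta^*\|_2^2$. Together with $a_n\ge\sqrt s\,\tau$ and (6), this gives

$$b_n\ge C_3\sqrt s\,\lambda_1a_n\ge d_n:=8C_3C_4M\,\frac{s\sigma^2\log p}{n}.\tag{9}$$

By (7), Proposition 3.2 applies to every weight vector that arises on $G$. For such weights and every $\varepsilon$,

$$|D|\le\max\{b_n,V\},\qquad \mathrm EV^2\le\eta_nd_n^2,\qquad \eta_n:=\Big(\frac{5}{8C_3C_4M\log p}\Big)^2\to0.\tag{10}$$

(i) By Markov's inequality, $\Pr(|D|>b_n)\le\Pr(G^c)+\Pr(V>d_n)\le\Pr(G^c)+\eta_n\to0$.

(ii) On $G$, we have $\mathrm E_wD^2\le b_n^2+\mathrm EV^2\le(1+\eta_n)b_n^2$. For large $n$, $1+\eta_n\le M\le K_n$.

(iii) Write $\widehat\sigma^2/\sigma^2-1=D/\sigma^2+\{\|\varepsilon\|_2^2/(n\sigma^2)-1\}$. The term in braces has second moment $2/n$. As in [6], apply the triangle inequality in $L^2$.

(iv) By (9) and (10),

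$$\mathrm E(D^2\mathbf 1_G)\le\mathrm E(b_n^2\mathbf 1_G)+\eta_nd_n^2\le\Big(1+\frac{\eta_n}{\Pr(G)}\Big)\mathrm E(b_n^2\mathbf 1_G).$$

The factor is eventually at most $M$. The triangle inequality used in (iii) gives the second bound. □

The proof did not use Assumptions 3.5 and 3.6. Nor did it use the additional hypothesis $\lambda_1\ge4C_4\tau+2\lambda_2\|\beta^*\|_\infty$ of [5]. A particular initial estimator may, of course, need design conditions in order to satisfy Assumption 3.3.

For the two penalties proposed in [5], SCAD and MCP, the function $q$ vanishes on $[a\lambda_1,\infty)$ for a constant $a$. In that case the averaging of $b_n$ in (iv) is unnecessary.

**Corollary 3.9.** *In the setting of Theorem 3.8, suppose that $q=0$ on $[a\lambda_1,\infty)$, and that $C_3$ is large enough for $(1+8a/C_3)^2<M$. With probability tending to one, (ii) and (iii) hold with $\mathrm E(\,\cdot\,\mathbf 1_G)$ in place of $\mathrm E_w$ and with the realized value of $b_n$.*

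*Proof.* Since $q(r)>0$, we have $r<a\lambda_1$. Let $w$ and $w'$ be weight vectors arising on $G$. Both vanish wherever $|\beta_j^*|\ge2a\lambda_1$, and $\|w-w'\|_2\le2C_2r$. Only the term $U$ in $b_n$ depends on the weights, so by (9),

$$|b_n(w')-b_n(w)|\le2\lambda_1\cdot2a\lambda_1\cdot2\sqrt s\,C_2r\le8a\sqrt s\,\lambda_1a_n\le\frac{8a}{C_3}\,b_n(w).$$

Now (10) gives $\mathrm E(D^2\mathbf 1_G)\le\{(1+8a/C_3)^2+\eta_n\}\,b_n(w)^2$ for every such $w$. The factor is eventually at most $M$. The second bound follows as before. □

## 4. The role of the initial estimator

Assumption 3.3 says nothing about $\widetilde\beta$ off $G$. The following example shows that, as a result, (ii) and (iii) are false for unconditional expectations, even under all the hypotheses of [5].

**Example 4.1.** Let $\sigma=1$, $p=2n$ and $\beta^*=(n,0,\dots,0)^T$. Take $X_1=\sqrt n\,e_1$, with all other columns orthogonal to $X_1$. Set

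$$q(t)=(1-t)_+,\quad C_1=C_2=1,\quad C_4=2,\quad\lambda_1=9\tau,\quad\lambda_2=n^{-3}.$$

Put $z=y_1/\sqrt n=n+\varepsilon_1/\sqrt n$. Noting that $y_2=\varepsilon_2$, choose $\delta_n$ so that $F=\{|y_2|\le\delta_n\}$ has probability $1/n$. Let $\widetilde\beta=0$ on $F$, and $\widetilde\beta=(z,0,\dots,0)^T$ otherwise.

For large $n$, Assumptions 3.3–3.6 and (6) hold, and $\lambda_1\ge4C_4\tau+2\lambda_2\|\beta^*\|_\infty$. We have $a_n\to0$, and with probability tending to one $w_1=0$ and $U=2/n$. So the right sides of (ii) and (iii) tend to zero in probability.

The event $F\cap\{\varepsilon_1\ge0\}$ has probability $1/(2n)$. On it, $w_1=1$ and $z\ge n$, so for large $n$,

$$\widehat\sigma^2\ge\min_t\{(z-t)^2+2\lambda_1|t|\}\ge2\lambda_1z-\lambda_1^2\ge\lambda_1n.$$

Therefore $\mathrm E\widehat\sigma^4\ge\lambda_1^2n/2=81M\log p\to\infty$. Both $\mathrm ED^2$ and $\mathrm E(\widehat\sigma^2-1)^2$ diverge.

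Some restriction on the initial estimator is thus necessary. No further event needs to be excluded, because Proposition 3.2 holds for every $\varepsilon$.

## 5. Conclusion

The variance theorem for the NAEN follows from evaluating the objective at $\beta^*$ and completing a square around the residual of the true model. Selection consistency plays no part. The argument also shows that any shortfall of $\widehat\sigma^2$ below $\|\varepsilon\|_2^2/n$ is $O_P(s\sigma^2/n)$, which is smaller than $b_n$ by a factor of order at least $\log p$.
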